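# On the $C^2$ Regularity of Minimal Time Functions and Minkowski Sums for Real Analytic Convex Bodies

Claude

*Autonomous unpublished manuscript*

We study second derivatives of the minimal time function $T_{S,\Omega}$ in $\mathbb R^n$ at points outside the target set, when $S$ and $\Omega$ are convex bodies, $0\in\operatorname{int}\Omega$, and the curvatures are allowed to vanish. The enlargements of $S$ are then Minkowski sums. We prove that every finite sum of real analytic convex bodies in $\mathbb R^3$ has a $C^2$ boundary. This settles the dimension lying between Kiselman's theorem in the plane and Boman's counterexample in $\mathbb R^4$. In $\mathbb R^n$ the boundary of such a sum is $C^2$ outside a closed set of dimension at most $n-4$, and this bound is attained for every $n\ge4$. Both results hold for strictly convex $C^{2,1}$ bodies definable in an o-minimal structure, and in $\mathbb R^3$ the class $C^{2,1}$ cannot be replaced by $C^{2,\alpha}$ with $\alpha<1$. For such data, $T_{S,\Omega}$ is $C^2$ everywhere outside $S$ if $n\le3$, and away from finitely many optimal trajectories if $n=4$.

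*Keywords:* Minimal time function, Minkowski sum, real analytic convex body, parallel sum, partial regularity, o-minimal structure

*2020 Mathematics Subject Classification:* 52A20, 49J52, 49N60, 32B20

## 1. Introduction

Let $S$ and $\Omega$ be convex bodies in $\mathbb R^n$ with $0\in\operatorname{int}\Omega$. The minimal time function with target $S$ and dynamics $\Omega$ is

$$T_{S,\Omega}(x):=\inf\{t>0: S\cap(x+t\Omega)\ne\emptyset\}.$$

Its sublevel sets are the enlargements $S(r)=S+r(-\Omega)$. Its first order behaviour is well understood [6, 7, 15]. In particular, Theorem 3.5 of Bounkhel [6] gives, for $x\notin S$ and $r=T_{S,\Omega}(x)$,

$$\partial T_{S,\Omega}(x)=N(S(r);x)\cap\{x^*:\sigma_\Omega(-x^*)=1\},\tag{1}$$

where $N$ is the normal cone and $\sigma_\Omega$ is the support function. By (1), the second order behaviour of $T_{S,\Omega}$ outside $S$ is governed by the curvature of a Minkowski sum. This curvature is continuous when both summands are $C^2$ and one of them has nonvanishing Gauss curvature (see [2, Theorem 1.1]). Without a curvature assumption, the following facts are known.

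1. A sum of $C^{1,1}$ convex bodies is $C^{1,1}$ (Krantz and Parks [13]).
2. In the plane, a sum of two real analytic convex bodies is $C^{6,2/3}$ (Kiselman [12]), and a sum of two $C^\infty$ convex bodies is $C^4$ (Boman [4]). Both exponents are optimal.
3. In $\mathbb R^3$, a sum of two $C^\infty$ convex bodies need not be $C^2$ (Kiselman [11]; see also [2]).
4. For $n\ge4$, a sum of two real analytic convex bodies need not be $C^2$ (Boman [5]).

To our knowledge, the real analytic case in $\mathbb R^3$ has remained undecided, and so has the size of the singular set in higher dimensions. We answer both questions.

In Section 3 we prove that sums of real analytic convex bodies in $\mathbb R^3$ are $C^2$. In Section 4 we prove that the boundary of such a sum in $\mathbb R^n$ is $C^2$ outside a closed set of dimension at most $n-4$. These two theorems only require the summands to be strictly convex, $C^{2,1}$, and definable in an o-minimal structure. For analytic summands we also obtain Kiselman's class $C^{6,2/3}$ outside a set of dimension at most $n-3$. Section 5 shows that the bounds $n-4$ and $n-3$ and the assumption $C^{2,1}$ are sharp. In Section 6 we return to $T_{S,\Omega}$ and show that its second order singularities fill whole optimal trajectories. We also show there that the convexity of the target cannot be dropped.

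## 2. Notations and Preliminaries

A *convex body* is a compact convex subset of $\mathbb R^n$, $n\ge2$, with nonempty interior. It is called $C^{k,\alpha}$, or analytic, if its boundary is a hypersurface of that class. We denote by $\operatorname{Sing}K$ the closed set of points of $\partial K$ near which $\partial K$ is not $C^2$.

We fix an o-minimal structure on the real field and call its sets and maps *definable*. The semialgebraic sets form such a structure, and so do the globally subanalytic sets, which we simply call subanalytic. A set whose dimension is bounded by a negative number is empty. Besides cell decomposition and the elementary properties of dimension, we use the following results from [8, 9].

- **(O1)** If $W$ is definable and $a\in\operatorname{cl}W\setminus W$, there is a continuous curve $c$ on $[0,1]$, of class $C^1$ on $(0,1]$ and of finite length, with $c(0)=a$ and $c((0,1])\subset W$. This is curve selection combined with the monotonicity theorem.
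- **(O2)** Let $G(\sigma,\eta)$ be a locally bounded definable map which is continuous in $\eta$ for each $\sigma\in\mathbb R^d$. Then $G$ is jointly continuous over a dense open definable set of parameters $\sigma$ [8, Chapter 6, §2].
- **(O3)** A definable set has a finite partition into definable $C^1$ manifolds, compatible with a given definable subset, which satisfies Whitney's condition (a). That is, if points $a_k$ of one stratum converge to a point $a$ of another, then every limit of the tangent spaces at $a_k$ contains the tangent space at $a$.
- **(O4)** A continuous subanalytic function on a compact set is Hölder continuous with some positive exponent.

We call a convex body *admissible* if it is strictly convex, $C^{2,1}$, and definable. Every analytic convex body is admissible for the subanalytic structure, since a compact analytic hypersurface contains no segment.

Let $K_1,\dots,K_N$ be admissible and let $K=K_1+\dots+K_N$. Then $K$ is strictly convex and $C^1$. The Gauss maps $\nu_{K_i}$ and $\nu_K$ are definable homeomorphisms onto the unit sphere, and $\nu_K^{-1}=\sum_i\nu_{K_i}^{-1}$.

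Finitely many open hemispheres cover the sphere, so it is enough to work with the lower one. Put $m=n-1$. The corresponding parts of $\partial K_i$ and $\partial K$ are graphs of strictly convex functions $f_i$ and $h$ on open convex subsets of $\mathbb R^m$, and $h$ is the infimal convolution of the $f_i$. Their gradients are homeomorphisms onto $\mathbb R^m$. For $\xi\in\mathbb R^m$ set

$$x_i(\xi):=(\nabla f_i)^{-1}(\xi),\qquad x(\xi):=\sum_i x_i(\xi),\qquad A_i(\xi):=D^2f_i(x_i(\xi)).$$

These maps are continuous and definable, and

$$h(x(\xi))=\sum_i f_i(x_i(\xi)),\qquad \nabla h(x(\xi))=\xi.$$

For a positive semidefinite matrix $A$ we write

$$A[v]:=\langle Av,v\rangle,\qquad A^*[\zeta]:=\sup_v\{2\langle\zeta,v\rangle-A[v]\}.$$

The function $A^*$ is finite exactly on $\operatorname{Ran}A$, satisfies $A^*[Av]=A[v]$, and is lower semicontinuous in $(A,\zeta)$. The *parallel sum* $P=P(A_1,\dots,A_N)$ of positive semidefinite matrices (see [1]) is defined by

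$$P[v]:=\min\Big\{\sum_i A_i[v_i]:\ \sum_i v_i=v\Big\}.$$

The minimizers are characterized by $A_1v_1=\dots=A_Nv_N$, so they can be chosen linear in $v$. We have $0\le P\le A_1$, and $P[v]$ is upper semicontinuous in $(A_1,\dots,A_N)$. Moreover,

$$P^*=\sum_i A_i^*,\qquad \operatorname{Ran}P=\bigcap_i\operatorname{Ran}A_i .$$

The parallel sum is not continuous. The first lemma describes exactly when it passes to the limit.

**Lemma 2.1.** *Let $A_i^k\to A_i$ be positive semidefinite matrices, with parallel sums $P^k$ and $P$. Then $P^k\to P$ if and only if, for every $\zeta\in\operatorname{Ran}P$, there is a sequence $\zeta^k\to\zeta$ such that*

$$(A_i^k)^*[\zeta^k]\to A_i^*[\zeta]\quad\text{for all } i.\tag{2}$$

**Proof.** Fix $v$ and put $\zeta=Pv$. If (2) holds, then

$$P^k[v]\ge2\langle\zeta^k,v\rangle-\sum_i(A_i^k)^*[\zeta^k]\to2\langle\zeta,v\rangle-P^*[\zeta]=P[v].$$

Together with upper semicontinuity, this gives $P^k[v]\to P[v]$.

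Conversely, assume that $P^k\to P$ and take $\zeta^k=P^kv$. Then

$$\sum_i(A_i^k)^*[\zeta^k]=P^k[v]\to P[v]=\sum_iA_i^*[\zeta].$$

Each term is lower semicontinuous, so each term converges. □

The next lemma is the analogue for sums of Kiselman's result [11] on the twice differentiability of shadows. For the nondegenerate case see [2].

**Lemma 2.2.** *Let $K_1,\dots,K_N$ be admissible. Then $\nabla h$ is differentiable at every point, and*

$$D^2h(x(\xi))=H(\xi):=P(A_1(\xi),\dots,A_N(\xi)).$$

**Proof.** After translations and the subtraction of affine functions, we may assume that $\xi=0$, $x_i(0)=0$ and $f_i(0)=0$. Let $v_i=L_iv$ be linear minimizers for $H=H(0)$. Then

$$h(v)\le\sum_i f_i(L_iv)=\tfrac12H[v]+O(|v|^3).$$

Write $v=\sum_i x_i$ with $x_i=x_i(\nabla h(v))$, so that $x_i\to0$ as $v\to0$. By convexity,

$$h(v)=\sum_i f_i(x_i)\ge\sum_i f_i(L_iv)+\sum_i\langle\nabla f_i(L_iv),x_i-L_iv\rangle .$$

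Here $\nabla f_i(L_iv)=A_i(0)L_iv+O(|v|^2)$, the vector $A_i(0)L_iv$ does not depend on $i$, and $\sum_i(x_i-L_iv)=0$. Hence the last sum is $o(|v|^2)$.

It follows that the convex functions $v\mapsto t^{-2}h(tv)$ converge to $\frac12H[v]$ as $t\downarrow0$. Their gradients converge uniformly on bounded sets [16, Theorem 25.7], which is the assertion. □

Thus $\operatorname{Sing}K$ corresponds to the closure of the set where $H$ is discontinuous.

## 3. The Three dimensional case

Throughout this section points of $\mathbb R^2$ are written $(s,t)$. For a convex $C^2$ function $f$ with $f_{ss}>0$ we put

$$a=f_{ss},\qquad\beta=\frac{f_{st}}{f_{ss}},\qquad\gamma=f_{tt}-\frac{f_{st}^2}{f_{ss}}\ge0 .$$

Then $A=D^2f$ satisfies $A[v]=a(v_1+\beta v_2)^2+\gamma v_2^2$, and therefore

$$A^*[(1,\theta)]=\frac1a+\frac{(\theta-\beta)^2}{\gamma},\tag{3}$$

with the conventions $0/0=0$ and $c/0=+\infty$ for $c>0$.

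We begin by bounding the mixed derivative in terms of the gradient. The proof applies Glaeser's inequality [10] to differences of $f_t$.

**Lemma 3.1.** *Let $f$ be convex and $C^{2,1}$ near $0\in\mathbb R^2$, with $\nabla f(0)=0$, $f_{ss}(0)>0$ and $f_{st}(0)=0$. Then there is $C>0$ such that, near $0$,*

$$f_{st}^2\le C\,(f_s^2+|f_t|).$$

**Proof.** Choose a square $|s|,|t|\le2\rho$ on which $f_{ss}\ge a_0>0$ and $f_{st}$ is $L$-Lipschitz, with $L>0$. Then

$$|f_{st}(s,0)|\le L|s|,\qquad|f_t(s,0)|\le\tfrac12Ls^2 .$$

Fix $|s|,|t|\le\rho$, put $(p,q)=\nabla f(s,t)$, and let $t'$ lie between $0$ and $t$. By convexity, the function

$$\varphi:=\operatorname{sign}(t')\,\big(f_t(\cdot,t')-f_t(\cdot,0)\big)$$

is nonnegative, and $\varphi(s)\le|q|+\frac12Ls^2$. Its derivative is $2L$-Lipschitz and is bounded by $L\rho$. Taylor's formula at the point $s-\varphi'(s)/(2L)$ gives $\varphi'(s)^2\le4L\varphi(s)$. Consequently

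$$|f_{st}(s,t')|\le3L|s|+2\sqrt{L|q|}.\tag{4}$$

Integrating (4) in $t'$ yields

$$a_0|s|\le|f_s(s,0)|\le|p|+|t|\big(3L|s|+2\sqrt{L|q|}\big).$$

For $|t|\le a_0/(6L)$ we obtain $|s|\le C'(|p|+\sqrt{|q|})$. We conclude by inserting this bound in (4) with $t'=t$. □

The following lemma is the main step. It compares two functions which degenerate in the same direction, at points where their gradients agree.

**Lemma 3.2.** *Let $f_1,f_2$ be definable, convex and $C^{2,1}$ near $0\in\mathbb R^2$. Assume that $\nabla f_i(0)=0$ and $D^2f_i(0)=\operatorname{diag}(a_i(0),0)$ with $a_i(0)>0$. Then for every $\delta>0$ the inequality*

$$\big(\beta_1(x_1)-\beta_2(x_2)\big)^2\le\delta\,\big(\gamma_1(x_1)+\gamma_2(x_2)\big)$$

*holds for all $x_1,x_2$ sufficiently close to $0$ such that $\nabla f_1(x_1)=\nabla f_2(x_2)$.*

**Proof.** Assume the contrary for some $\delta$, and put $w=\beta_1-\beta_2$. By (O1) there are curves $x_i(\tau)=(s_i(\tau),t_i(\tau))$ of finite length, starting at $0$, such that

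$$\nabla f_1(x_1)=\nabla f_2(x_2)=:(p,q),\qquad w^2>\delta(\gamma_1+\gamma_2)\qquad\text{for }0<\tau\le1.$$

In particular $w\ne0$. Differentiating $(p,q)=\nabla f_i(x_i)$ and eliminating $\dot s_i$, we get

$$\dot q=\beta_i\dot p+\gamma_i\dot t_i,\qquad i=1,2.\tag{5}$$

Subtraction gives $w\dot p=\gamma_2\dot t_2-\gamma_1\dot t_1$. With the integrable function $\ell:=|\dot t_1|+|\dot t_2|$, this identity and (5) imply

$$|\dot p|\le\delta^{-1}|w|\,\ell,\qquad|\dot q|\le\delta^{-1}\big(|\beta_1||w|+w^2\big)\ell .$$

Put $E=p^2+|q|$. After shortening the curves, Lemma 3.1 gives $\beta_i^2\le CE$. Hence $E>0$ for $\tau>0$, and

$$|\dot p|\le C_1\sqrt E\,\ell,\qquad|\dot q|\le C_1E\,\ell .$$

The function $V=p^4+q^2$ is therefore positive for $\tau>0$ and satisfies

$$|\dot V|\le6C_1E^2\ell\le12C_1V\ell .$$

Since $\ell$ is integrable, $\log V$ stays bounded as $\tau\downarrow0$. This contradicts $V(\tau)\to0$. □

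We now pass to any number of functions. The local form of the statement is needed in Section 4.

**Proposition 3.3.** *Let $f_1,\dots,f_N$ be definable, convex and $C^{2,1}$ on open convex subsets of $\mathbb R^2$. Then $P(D^2f_1(x_1),\dots,D^2f_N(x_N))$ is continuous on the set of tuples with $\nabla f_1(x_1)=\dots=\nabla f_N(x_N)$.*

**Proof.** Take a convergent sequence $(x_i^k)\to(\bar x_i)$ in this set. We may assume that $\bar x_i=0$ and $\nabla f_i(0)=0$. Put $A_i^k=D^2f_i(x_i^k)$ and $A_i=D^2f_i(0)$, and let $P$ be the parallel sum of the $A_i$. We verify (2).

If $P=0$, take $\zeta^k=0$. If $P$ has rank two, all the $A_i$ are invertible and we take $\zeta^k=\zeta$.

In the remaining case we rotate coordinates so that $\operatorname{Ran}P=\mathbb Re_1$. By homogeneity it suffices to consider $\zeta=e_1$. Let $I\neq\emptyset$ be the set of indices for which $A_i$ is singular. For $i\in I$ we have $A_i=\operatorname{diag}(a_i(0),0)$ with $a_i(0)>0$. Choose $j=j(k)\in I$ for which $\gamma_j(x_j^k)$ is smallest, and put

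$$\zeta^k=(1,\beta_j(x_j^k))\to e_1 .$$

For $i\notin I$, (2) holds because $A_i$ is invertible. Let $i\in I$ and $\delta>0$. For large $k$, Lemma 3.2 gives $(\beta_j-\beta_i)^2\le2\delta\gamma_i$. By (3),

$$\frac1{a_i(x_i^k)}\le(A_i^k)^*[\zeta^k]\le\frac1{a_i(x_i^k)}+2\delta .$$

Thus $(A_i^k)^*[\zeta^k]\to1/a_i(0)=A_i^*[e_1]$, and Lemma 2.1 applies. □

The following theorem decides the case between the results of [12] and [5].

**Theorem 3.4.** *A finite sum of admissible convex bodies in $\mathbb R^3$ is $C^2$. If the admissible bodies are subanalytic, in particular if they are analytic, the sum is $C^{2,\alpha}$ for some $\alpha>0$ depending on the bodies.*

**Proof.** By Proposition 3.3 the map $H$ is continuous, so $h$ is $C^2$ by Lemma 2.2. In the subanalytic case, apply (O4) to $D^2h$ and use the compactness of $\partial K$. □

## 4. The Higher dimensional case

We keep the notation of Section 2. For $0\le d<m$ we split the variables in $\mathbb R^m=\mathbb R^d\times\mathbb R^{m-d}$ as $\xi=(\sigma,\eta)$ and $x=(y,z)$, and we write $x_i=(y_i,z_i)$. The Schur complement of a positive semidefinite matrix $A$ is

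$$\widehat A[z]:=\min_yA[(y,z)].$$

Interchanging minima gives

$$\widehat H=P(\widehat A_1,\dots,\widehat A_N).\tag{6}$$

Let $\mathcal O$ be the open definable set of those $\xi$ for which every $A_i(\xi)$ is positive definite on $\mathbb R^d\times\{0\}$. The next lemma allows us to eliminate the variable $y$.

**Lemma 4.1.** *Let $K_1,\dots,K_N$ be admissible.*

*(1) Let $\Gamma\subset\mathbb R^m$ be a $C^1$ graph over an open subset of $\mathbb R^d$, and assume that every $x_i|_\Gamma$ is $C^1$. Then $\Gamma\subset\mathcal O$.*

*(2) Let $\bar\xi=(\bar\sigma,\bar\eta)\in\mathcal O$. Near $(\bar\sigma,z_i(\bar\xi))$, the function*

$$F_i(\sigma,z):=\min_y\{f_i(y,z)-\langle\sigma,y\rangle\}$$

*is definable, $C^{2,1}$, and strictly convex in $z$. It is analytic if $f_i$ is. For $\xi=(\sigma,\eta)$ near $\bar\xi$,*

$$\nabla_zF_i(\sigma,z_i(\xi))=\eta,\qquad D^2_{zz}F_i(\sigma,z_i(\xi))=\widehat A_i(\xi).$$

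**Proof.** (1) Differentiating $\nabla f_i(x_i(\xi))=\xi$ along $\Gamma$ gives $T_\xi\Gamma\subset\operatorname{Ran}A_i(\xi)$. If $A_i(\xi)[(y,0)]=0$, then $(y,0)$ lies in the kernel of $A_i(\xi)$ and is orthogonal to $T_\xi\Gamma$. Since $\Gamma$ is a graph, $y=0$.

(2) By the implicit function theorem, the equation $\nabla_yf_i(y,z)=\sigma$ has a local solution $y=Y(\sigma,z)$ of class $C^{1,1}$, analytic if $f_i$ is. By convexity it is the minimizer. Hence $\nabla F_i=(-Y,\nabla_zf_i(Y,z))$, which gives the regularity and the two formulas. Strict convexity is inherited from $f_i$. □

We can now extend Theorem 3.4 to all dimensions. Along a hypothetical singular set, the transversal derivatives are controlled by Proposition 3.3. The tangential ones are controlled by Whitney's condition, in the spirit of the projection formula of [3].

**Theorem 4.2.** *Let $K$ be a finite sum of admissible convex bodies in $\mathbb R^n$. Then $\operatorname{Sing}K$ is a closed definable set and*

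$$\dim\operatorname{Sing}K\le n-4 .$$

**Proof.** Let $B$ be the definable set of discontinuity points of $H$. Closures and definable homeomorphisms preserve dimension, so we have to show that $\dim B\le m-3$.

If $m=1$, then $H(\xi)$ is zero or invertible, and $B=\emptyset$ by Lemma 2.1. The case $m=2$ is Proposition 3.3. Let $m\ge3$, put $d=m-2$, and assume that $\dim B\ge d$. By cell decomposition, after a permutation of the coordinates, $B$ contains a definable $C^1$ graph $\Gamma$ over a nonempty open subset of $\mathbb R^d$ on which all the $x_i$ are $C^1$. By Lemma 4.1, $\Gamma\subset\mathcal O$.

*Step 1: transversal directions.* For fixed $\sigma$, the functions $F_i(\sigma,\cdot)$ depend on two variables and satisfy the assumptions of Proposition 3.3. By Lemma 4.1 and (6), $\widehat H$ is continuous in $\eta$ on $\mathcal O$. It is also definable and locally bounded. By (O2), after shrinking $\Gamma$, we may assume that

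$$\widehat H\ \text{ is continuous at every point of }\Gamma.\tag{7}$$

*Step 2: tangential directions.* Let $\mathcal G=\{(x(\xi),\xi):\xi\in\mathbb R^m\}$ be the graph of $\nabla h$, and let $\mathcal G_\Gamma$ be its part over $\Gamma$. Stratify $\mathcal G$ as in (O3), compatibly with $\mathcal G_\Gamma$. Choose $\bar\xi\in\Gamma$ such that $(x(\bar\xi),\bar\xi)$ lies in a stratum of dimension $d$, and put

$$H_0=H(\bar\xi),\qquad V=D(x|_\Gamma)(T_{\bar\xi}\Gamma).$$

By the chain rule, $H_0$ maps $V$ bijectively onto $T_{\bar\xi}\Gamma$. The tangent space of the stratum is $\{(v,H_0v):v\in V\}$.

The strata of dimension $m$ correspond to a dense set $R\subset\mathbb R^m$. By Lemma 2.2, their tangent space over $\xi\in R$ is the graph of $H(\xi)$. Let $\xi^k\in R$, $\xi^k\to\bar\xi$ and $H(\xi^k)\to H_\infty$. Whitney's condition (a) gives

$$H_\infty v=H_0v\quad\text{for all }v\in V.\tag{8}$$

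*Step 3: conclusion.* By upper semicontinuity, $H_0-H_\infty$ is positive semidefinite. Consider the subspace

$$W=\{w\in\mathbb R^m:H_0w\in\{0\}\times\mathbb R^2\},$$

which has dimension at least two. If $w=(y,z)\in W$, then $y$ minimizes $H_0[(\cdot,z)]$. Hence, by (7),

$$H_0[w]=\widehat H(\bar\xi)[z]=\lim_k\widehat H(\xi^k)[z]\le\lim_kH(\xi^k)[w]=H_\infty[w].$$

So $W$ lies in the kernel of $H_0-H_\infty$, and by (8) so does $V$. Since $T_{\bar\xi}\Gamma$ meets $\{0\}\times\mathbb R^2$ only at $0$, we have $V\cap W=\{0\}$. Therefore $V+W=\mathbb R^m$ and $H_\infty=H_0$.

As $H$ is locally bounded, $H(\xi)\to H_0$ when $\xi\to\bar\xi$ within $R$. For given $v$ and $\varepsilon>0$, the set $\{\xi:H(\xi)[v]\ge H_0[v]-\varepsilon\}$ is closed by upper semicontinuity. It contains all points of $R$ near $\bar\xi$, and so it is a neighborhood of $\bar\xi$. Thus $H$ is continuous at $\bar\xi$, which contradicts $\bar\xi\in B$. □

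The following theorem gives the full picture for analytic bodies. Part (2) extends Kiselman's theorem [12] from the plane to $\mathbb R^n$, and its proof is his Puiseux series argument with parameters.

**Theorem 4.3.** *Let $K$ be a finite sum of analytic convex bodies in $\mathbb R^n$. There are closed subanalytic sets $Z_3\subset Z_2\subset Z_1\subset\partial K$ such that:*

*(1) $\dim Z_1\le n-2$, and $\partial K$ is analytic outside $Z_1$;*

*(2) $\dim Z_2\le n-3$, and $\partial K$ is locally $C^{6,2/3}$ outside $Z_2$;*

*(3) $\dim Z_3\le n-4$, and near each point outside $Z_3$, $\partial K$ is $C^{2,\alpha}$ for some $\alpha>0$.*

**Proof.** (1) Let $Z_1$ correspond to the normals at which some summand has zero Gauss curvature. By Sard's theorem these normals form a null set, so $\dim Z_1\le n-2$. Elsewhere $x(\xi)$ is analytic with invertible derivative $\sum_iA_i^{-1}$, and hence $\nabla h$ is analytic.

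(2) Let $Z_2\subset Z_1$ be the closed subanalytic set of points near which $\partial K$ is not $C^{6,2/3}$. Assume that $\dim Z_2\ge n-2$ and take $d=m-1$. In suitable coordinates, the corresponding set of slopes $\xi$ contains an analytic graph $\eta=\eta_0(\sigma)$ on which all the $x_i$ are analytic. Lemma 4.1 applies along it. Put

$$z_i^0(\sigma)=z_i(\sigma,\eta_0(\sigma)),\qquad\zeta=\eta-\eta_0(\sigma),\qquad w=z-\sum_iz_i^0(\sigma),$$

where $z=\sum_i z_i(\sigma,\eta)$.

The analytic function $\partial_zF_i(\sigma,\cdot)-\eta_0(\sigma)$ is strictly increasing and vanishes at $z_i^0(\sigma)$. After restricting $\sigma$ to a smaller open set, its order of vanishing is a constant odd number $p_i$. Taking the $p_i$-th root and inverting, we get

$$z_i-z_i^0(\sigma)=\varphi_i(\sigma,\zeta^{1/p_i}),$$

where $\varphi_i$ is analytic, $\varphi_i(\sigma,0)=0$ and $\partial_2\varphi_i(\sigma,0)>0$. With $p=\max_ip_i$ and $\tau=\zeta^{1/p}$,

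$$w=\sum_i\varphi_i(\sigma,\tau^{p/p_i}).\tag{9}$$

Let $Q=\prod_ip_i$ and $\omega=\tau^{1/Q}$. Then (9) has the form $w=\omega^QU(\sigma,\omega)$ with $U$ analytic and positive. Hence $\omega$, and with it $\zeta$, is an analytic function of $(\sigma,w^{1/Q})$.

If every $p_i$ divides $p$, then (9) shows that $\zeta$ is analytic in $(\sigma,w)$. Otherwise, let $\kappa>1$ be the least noninteger ratio $p/p_i$. Either $p=5$ and $\kappa=5/3$, or $p\ge7$. In both cases $p+\kappa\ge20/3$. Inverting the sum of the terms of (9) with $p_i\mid p$ gives $\tau=\psi(\sigma,w)+O(|w|^\kappa)$ with $\psi$ analytic. Thus

$$\zeta=\psi^p+O(|w|^{p-1+\kappa}).$$

Now let $F(\sigma,z)=\min_y\{h(y,z)-\langle\sigma,y\rangle\}$. It satisfies $\partial_zF=\eta_0(\sigma)+\zeta$, and it is analytic on $\{w=0\}$. Integration in $w$ shows that $F$ is an analytic function plus, in the second case, a term

$$w^{p+\kappa}G(\sigma,w^{1/Q}),\qquad G\text{ analytic}.$$

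For $w\ne0$, the derivatives of order $j\le7$ of this term are $O(|w|^{20/3-j})$. Hence $F$ is $C^{6,2/3}$.

The $C^{5,2/3}$ map $(\sigma,z)\mapsto(-\nabla_\sigma F,z)$ has the differentiable inverse $(y,z)\mapsto(\nabla_yh,z)$, so it is a $C^{5,2/3}$ diffeomorphism. Consequently $\nabla h=(\sigma,\partial_zF)$ is $C^{5,2/3}$. This contradicts the definition of $Z_2$.

(3) Take $Z_3=\operatorname{Sing}K$ and use Theorem 4.2 and (O4). □

## 5. Sharpness of the results

We first show that the dimensions $n-4$ and $n-3$ are optimal, and that no uniform exponent $\alpha$ exists in Theorem 3.4. The failure of $C^2$ for $n\ge4$ is due to Boman [5], and the polynomial used in Part (2) comes from Kiselman's work on shadows [11]. We include the proofs because we need the size of the singular sets.

**Proposition 5.1.** *(1) For every $n\ge4$ there are two analytic convex bodies in $\mathbb R^n$ whose sum fails to be $C^2$ along a sphere of dimension $n-4$.*

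*(2) For every $n\ge3$ and $\alpha\in(0,1]$ there are two analytic convex bodies in $\mathbb R^n$ whose sum fails to be $C^{2,\alpha}$ along a sphere of dimension $n-3$.*

**Proof.** Let $f(x,t)$, with $x\in\mathbb R^j$ and $t\in\mathbb R$, be analytic and convex on an open ball $U$ about $0$. Assume that $f(0)=0$ and that $f>0$ elsewhere. For small $\varepsilon>0$,

$$K_1=\{(x,t,z)\in U\times\mathbb R^{n-j-1}:f(x,t)+|z|^2\le\varepsilon\}$$

is an analytic convex body. Let $K_2$ be its reflection in the hyperplane $\{t=0\}$. By symmetry, $\partial(K_1+K_2)$ meets this hyperplane orthogonally. The section of $K_1+K_2$ is twice the projection of $K_1$, namely

$$2\,\{(x,z):\mu(x)+|z|^2\le\varepsilon\},\qquad\mu(x):=\min_tf(x,t).$$

Hence, if $\mu$ is not $C^2$ (resp. $C^{2,\alpha}$) near $0$, the same is true of $\partial(K_1+K_2)$ along the sphere $\{x=0,\ t=0,\ |z|=2\sqrt\varepsilon\}$. This sphere has dimension $n-j-2$.

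(1) Take $j=2$ and

$$f=|x|^2+\tfrac12x_1^2x_2\,t+|x|^4t^2+t^4 .$$

Near $0$ we have $D^2_{xx}f\ge I$, $|\nabla_xf_t|\le|x|^2$ and $f_{tt}\ge2|x|^4$, so $f$ is convex. For $x=(x_1,0)\ne0$ the minimum is attained at $t=0$ and is nondegenerate. There

$$\mu_{x_2x_2}=f_{x_2x_2}-\frac{f_{x_2t}^2}{f_{tt}}=\frac{15}8 .$$

On the other hand $\mu(0,x_2)=x_2^2$. Thus $\mu$ is not $C^2$ near $0$.

(2) Take $j=1$, an odd integer $k>2/\alpha$, and

$$f=x^2\Big(4-t+\frac{t^2}2\Big)+\frac{t^{k+1}}{k+1}-\frac{t^{k+2}}{k+2}.$$

Near $0$ we have $f_{xx}\ge7$, $f_{xt}^2\le5x^2$ and $f_{tt}\ge x^2$, so $f$ is convex. Since $f_t=(t^k-x^2)(1-t)$, we get

$$\mu'(x)=x\big(8-2|x|^{2/k}+|x|^{4/k}\big).$$

Thus $\mu$ is not $C^{2,\alpha}$ near $0$. □

Definability cannot simply be exchanged for more smoothness, in view of the $C^\infty$ example of [11]. The next proposition shows that, among definable bodies, $C^{2,1}$ is the exact threshold in the Hölder scale.

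We will use the following construction. Let $f$ be a semialgebraic, strictly convex, $C^{2,\alpha}$ function on the unit disc, where $0<\alpha\le1$, with minimum $f(0)=0$. For small $\varepsilon>0$ the set

$$K_f:=\{(x,z)\in\mathbb R^2\times\mathbb R:\ |x|<1,\ f(x)\le z-\varepsilon^{-3}(z-\varepsilon)_+^4\}\tag{10}$$

is a semialgebraic, strictly convex, $C^{2,\alpha}$ body. Near the origin it coincides with $\operatorname{epi}f$.

**Proposition 5.2.** *For every $\alpha\in(0,1)$ there are two semialgebraic, strictly convex, $C^{2,\alpha}$ bodies in $\mathbb R^3$ whose sum is not $C^2$.*

**Proof.** Increasing $\alpha$, we may assume that it is rational. Write $x=(s,t)$ and $R=(s^4+t^4)^{1/4}$. Put

$$f_1=Ms^2+tR^{1+\alpha}+5R^{2+\alpha}+|x|^{2+2\alpha},\qquad f_2=s^2+t^{2k},$$

where the integer $k$ is so large that $(1+\alpha)\frac{2k-2}{2k-1}\ge2\alpha$. By homogeneity of its terms, $f_1$ is $C^{2,\alpha}$. Direct differentiation gives

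$$|\partial_t^2(tR^{1+\alpha})|\le10\,t^2R^{\alpha-2},\qquad\partial_t^2R^{2+\alpha}\ge2\,t^2R^{\alpha-2}.$$

Hence $\partial_t^2f_1\ge2|x|^{2\alpha}$. On the unit disc, $|\partial_s\partial_tf_1|$ and $|\partial_s^2f_1-2M|$ are at most $C|x|^\alpha$, with $C$ independent of $M$. So, for large $M$, $D^2f_1$ is positive definite on the punctured disc.

Let $h$ describe the lower boundary of $K_{f_1}+K_{f_2}$. Where the common gradient $(p,q)$ is small and $q\neq0$, both Hessians are invertible, and $D^2h=(A_1^{-1}+A_2^{-1})^{-1}$. Adding the two expressions (3) and minimizing over $\theta$, we obtain

$$\frac1{h_{ss}}=\frac1{a_1}+\frac1{a_2}+\frac{\beta_1^2}{\gamma_1+\gamma_2},\tag{11}$$

since $\beta_2=0$. At $x_1=(0,t)$, $t\ne0$, the last term vanishes because $f_1$ is even in $s$. At $x_1=(s,0)$, $s>0$, we have

$$q=s^{1+\alpha},\qquad\beta_1=\frac{(1+\alpha)s^\alpha}{a_1},\qquad\gamma_1\le2(1+\alpha)s^{2\alpha},\qquad\gamma_2=O\big(q^{\frac{2k-2}{2k-1}}\big)=O(s^{2\alpha}).$$

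So the last term of (11) stays bounded away from zero as $s\downarrow0$. Therefore $h_{ss}$ has no limit at $0$. □

## 6. Applications to minimal time functions

Let $S$ and $\Omega$ be admissible, with $0\in\operatorname{int}\Omega$. For a unit vector $u$ and $r>0$ put

$$b(u)=\nu_{-\Omega}^{-1}(u),\qquad\Psi(r,u)=\nu_S^{-1}(u)+r\,b(u).$$

Thus $\Psi(r,u)$ is the point of $\partial S(r)$ with outer normal $u$. The ray $\Psi(\cdot,u)$, traversed with velocity $-b(u)\in\Omega$, is an optimal trajectory. The following theorem is the second order counterpart of (1).

**Theorem 6.1.** *Let $S$ and $\Omega$ be admissible convex bodies in $\mathbb R^n$ with $0\in\operatorname{int}\Omega$, and let $T=T_{S,\Omega}$.*

*(1) $T$ is twice differentiable at every point outside $S$, and*

$$D^2T(\Psi(r,u))[v]=\frac{\mathrm{II}_{r,u}[J_uv]}{\sigma_\Omega(-u)},\qquad J_uv:=v-\frac{\langle u,v\rangle}{\sigma_\Omega(-u)}\,b(u),$$

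*where $\mathrm{II}_{r,u}\ge0$ is the second fundamental form of $\partial S(r)$ at $\Psi(r,u)$.*

*(2) There is a closed definable set $\Sigma$ of unit vectors, with $\dim\Sigma\le n-4$, such that for every $r>0$ the function $T$ is $C^2$ near $\Psi(r,u)$ if and only if $u\notin\Sigma$.*

*(3) In particular, $T\in C^2(\mathbb R^n\setminus S)$ if $n\le3$. If $n=4$, then $T$ is $C^2$ outside $S$ and finitely many optimal trajectories. For every $n\ge4$ there are analytic data with $\dim\Sigma=n-4$.*

**Proof.** (1) By formula (1), $\nabla T(\Psi(r,u))=u/\sigma_\Omega(-u)$. Since $T$ is convex, it is $C^1$ outside $S$. Moreover, $\Psi$ is a homeomorphism onto $\mathbb R^n\setminus S$, with inverse $x\mapsto(T(x),u(x))$, where $u(x)=\nabla T(x)/|\nabla T(x)|$.

Fix $\bar x=\Psi(\bar r,\bar u)$ and put

$$\Pi(x)=x-(T(x)-\bar r)\,b(u(x))\in\partial S(\bar r).$$

Since $b(u(\cdot))$ is continuous and $T(\bar x)=\bar r$, the map $\Pi$ is differentiable at $\bar x$, with derivative $J_{\bar u}$. We have $u(x)=\nu_{S(\bar r)}(\Pi(x))$, and $\nu_{S(\bar r)}$ is differentiable by Lemma 2.2. Finally, the function $u\mapsto\sigma_\Omega(-u)$ has gradient $b(u)$. So $u\mapsto u/\sigma_\Omega(-u)$ has derivative $J_u^{\mathsf T}/\sigma_\Omega(-u)$. The chain rule gives the formula.

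(2) The map $J_u$ depends continuously on $u$ and is the identity on $u^\perp$. Hence $D^2T$ is continuous at $\Psi(r,u)$ if and only if $\mathrm{II}$ is continuous at $(r,u)$. In graph coordinates for $K_1=S$ and $K_2=-\Omega$, this means that

$$(r,\xi)\mapsto P\big(A_1(\xi),\,r^{-1}A_2(\xi)\big)$$

is continuous at the corresponding point. Since $(r^{-1}A_2)^*=rA_2^*$, the criterion of Lemma 2.1 does not depend on $r>0$. So this continuity holds if and only if $P(A_1,A_2)$ is continuous at $\xi$. We take $\Sigma=\nu_{S(1)}(\operatorname{Sing}S(1))$ and apply Theorem 4.2.

(3) The first two assertions follow from (2). For the last one, take $S=K_1$ and $\Omega=-K_2$, with the bodies of Proposition 5.1(1). □

Let $\Omega$ be the unit ball of $\ell_p$, $3\le p<\infty$. It is admissible for the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$ (see [9]), although its Gauss curvature vanishes on the coordinate planes. This degeneracy is excluded in the Finsler theory of distance functions, as in [14]. We obtain the following.

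**Corollary 6.2.** *Let $S$ be an analytic convex body in $\mathbb R^3$ and let $3\le p<\infty$. Then the $\ell_p$-distance function to $S$ is $C^2$ on $\mathbb R^3\setminus S$.*

We finish with the nonconvex case. The conclusion of Theorem 6.1(3) fails there, even for a polynomial target and at points where the optimal trajectory is unique.

**Example 6.3.** Let

$$f=\tfrac18t^8-\tfrac14st^4,\qquad g=\tfrac12s^2+\tfrac14t^4 .$$

Let $S=\operatorname{epi}f\subset\mathbb R^3$, and let $-\Omega$ be a translate of the admissible body $K_g$ from (10) containing $0$ in its interior. Fix a small $r>0$ and put $\lambda=1-r/4$. Up to a translation, $S(r)=S+rK_g$ is the epigraph of a function $h$.

For $X$ near $0$, every point $x=(s,t)$ realizing $h(X)$ satisfies $|X-x|=O(r)$. So $\nabla f(x)$ is small, and the corresponding point of $\partial K_g$ lies on the graph of $g$. Thus $X=x+ry$ with $\nabla g(y)=\nabla f(x)$, that is,

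$$X_1=s-\tfrac r4t^4,\qquad X_2=t+rt\,(\lambda t^4-X_1)^{1/3}.$$

The last expression is strictly increasing in $t$ near $0$. Hence the minimizer is unique, $h$ is $C^1$ near $0$, and $\partial_1h=-t^4/4$.

On the line $X_2=0$ we have $t=0$, so $\partial_1^2h=0$. On a line $X_2=\tau\ne0$ we have

$$X_1=\lambda t^4-\Big(\frac{\tau-t}{rt}\Big)^3 .$$

At $t=\tau$ this gives $dX_1/dt=4\lambda\tau^3$, and therefore $\partial_1^2h(\lambda\tau^4,\tau)=-1/(4\lambda)$. Letting $\tau\to0$, we see that $h$ is not $C^2$ near $0$.

The function $T_{S,\Omega}$ decreases at unit rate along optimal trajectories, so its gradient cannot vanish outside $S$. If it were $C^2$ near the corresponding point of $\partial S(r)$, then $h$ would be $C^2$ near $0$. Hence $T_{S,\Omega}$ is not $C^2$ there.

## References

[1] W. N. Anderson, R. J. Duffin: Series and parallel addition of matrices, J. Math. Anal. Appl. 26 (1969) 576–594.

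[2] I. Belegradek, Z. Jiang: Smoothness of Minkowski sum and generic rotations, J. Math. Anal. Appl. 450 (2017) 1229–1244; arXiv:1607.02753.

[3] J. Bolte, A. Daniilidis, A. Lewis, M. Shiota: Clarke subgradients of stratifiable functions, SIAM J. Optim. 18 (2007) 556–572.

[4] J. Boman: The sum of two plane convex $C^\infty$ sets is not always $C^5$, Math. Scand. 66 (1990) 216–224.

[5] J. Boman: Smoothness of sums of convex sets with real analytic boundaries, Math. Scand. 66 (1990) 225–230.

[6] M. Bounkhel: On subdifferentials of a minimal time function in Hausdorff topological vector spaces at points outside the target set, J. Convex Analysis 22 (2015) 493–520.

[7] G. Colombo, P. R. Wolenski: Variational analysis for a class of minimal time functions in Hilbert spaces, J. Convex Analysis 11 (2004) 335–361.

[8] L. van den Dries: Tame Topology and O-minimal Structures, Cambridge Univ. Press, Cambridge (1998).

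[9] L. van den Dries, C. Miller: Geometric categories and o-minimal structures, Duke Math. J. 84 (1996) 497–540.

[10] G. Glaeser: Racine carrée d'une fonction différentiable, Ann. Inst. Fourier 13 (1963) 203–210.

[11] C. O. Kiselman: How smooth is the shadow of a smooth convex body?, J. Lond. Math. Soc., II. Ser. 33 (1986) 101–109.

[12] C. O. Kiselman: Smoothness of vector sums of plane convex sets, Math. Scand. 60 (1987) 239–252.

[13] S. G. Krantz, H. R. Parks: On the vector sum of two convex sets in space, Can. J. Math. 43 (1991) 347–355.

[14] Y. Li, L. Nirenberg: The distance function to the boundary, Finsler geometry, and the singular set of viscosity solutions of some Hamilton–Jacobi equations, Comm. Pure Appl. Math. 58 (2005) 85–146.

[15] B. S. Mordukhovich, N. M. Nam: Subgradients of minimal time functions under minimal requirements, J. Convex Analysis 18 (2011) 915–947.

[16] R. T. Rockafellar: Convex Analysis, Princeton Univ. Press, Princeton (1970).
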